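# Regression Discontinuity with Smooth Quantiles: A 5/3-Moment Threshold and the Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the mean treatment effect in a sharp regression discontinuity (RD) design can be estimated when the conditional quantile function has two derivatives in the running variable. No symmetry or location-scale structure is imposed. With $r$ moments the minimax rate is $n^{-\min(2/5,\,1-1/r)}$, up to a logarithm at $r=5/3$. The usual rate therefore survives infinite variance when $r>5/3$, although every linear smoother is then polynomially slower. For $r>5/3$ we also find the efficiency bound. It is the Gaussian bound with the variance replaced by a new functional, which lies strictly between the inverse Fisher information and the variance unless the outcome is normal. Procedures that sort the outcomes within blocks attain the bound without knowing the distribution. They do so exactly for honest one-sided intervals, and within the same small factors as in the Gaussian model for two-sided intervals and mean squared error.

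## 1 Introduction

Regression discontinuity designs measure a treatment effect by the jump of a conditional mean at a cutoff. Only observations near the cutoff are informative, so precision is a constant concern. The standard estimator is local linear regression (LLR). With normal errors little can be gained by abandoning it: linear smoothers are nearly minimax, and they yield optimal or nearly optimal confidence intervals (Donoho, 1994; Cheng, Fan and Marron, 1997; Armstrong and Kolesár, 2018, 2020; Imbens and Wager, 2019).

Outcomes such as earnings or medical spending are far from normal, and Huang and Zhan (2020) ask whether a nonlinear smoother can then do better. They apply the local composite quantile regression (LCQR) of Kai, Li and Zou (2010), which averages several estimated quantiles, and report large gains. Their theory uses a location-scale model with symmetric errors. Without symmetry, an average of finitely many quantiles is generally not the mean.

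Other work replaces the variance by the inverse Fisher information under structural assumptions on the errors (Linton and Xiao, 2007; Zhao and Xiao, 2014), or keeps the Gaussian rate under heavy tails when the error density is known (Zhao and Yang, 2023). The closest result is the outrigger estimator of Young, Shah and Samworth (2026). It attains the inverse Fisher information without symmetry or independence, given finite variance and a smooth, consistent estimator of the conditional score. To our knowledge, neither the best rate nor the best honest interval is known when the shape of the distribution is unrestricted and may change as quickly as the mean. We study this problem, keeping only the premise that makes quantile smoothing sensible: the conditional quantiles are smooth.

We make three contributions. First, we find the minimax rate when the outcome has $r>1$ moments (Theorem 1). It is the slower of the Gaussian rate and the rate for estimating a single mean from all $n$ observations. The two difficulties do not compound, whereas they do if only the mean is smooth. One estimator, with no tuning parameter, covers all $r$. Second, we identify the effective variance that governs the problem (Theorem 2). At non-normal distributions it is smaller than the variance, by an unbounded factor, and larger than the inverse Fisher information. Third, we prove that it gives the efficiency bound over all procedures, and we construct procedures that attain the bound with uniformly valid coverage (Theorem 3).

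Section 2 describes the model, the rate and the effective variance. Section 3 treats efficient estimation and inference. Section 4 discusses two extensions, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Regression discontinuity and composite order statistics

### 2.1 Setup and notation

We observe $(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in[-1,1]$, and unit $i$ is treated when $X_i\ge0$. We condition on the $X_i$ and take the $Y_i$ to be independent. The signs $+$ and $-$ refer to the two sides of the cutoff. Let $Q_\pm(t|x)$, $0<t<1$, be the quantile function of the outcome at distance $x\in[0,1]$ from the cutoff. The treatment effect is
$$
\tau=\int_0^1Q_+(t|0)\,dt-\int_0^1Q_-(t|0)\,dt .
$$

We write $\|\cdot\|_p$ for the $L^p$ norm and $p'$ for the conjugate exponent. The variable $Z$ is standard normal, with distribution function $\Phi$ and quantiles $z_\beta$. A *linear smoother* is an estimator $c+\sum_i\omega_iY_i$ whose coefficients do not depend on the outcomes.

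### 2.2 Composite order statistic regression

A *block* is a set of observations on one side that are consecutive in distance from the cutoff. Its *location* is its smallest distance. Sort the outcomes in a block of size $k$ as $Y_{(1)}\le\dots\le Y_{(k)}$. For a polynomial $a$ of degree less than $k$, define
$$
L_k(a)=\frac1k\sum_{j=1}^kc_jY_{(j)},\qquad\text{where}\quad a(t)=\sum_{j=1}^kc_j\binom{k-1}{j-1}t^{j-1}(1-t)^{k-j}.
$$
If the outcomes are i.i.d. with quantile function $Q$, then
$$
E\,L_k(a)=\int_0^1a(t)Q(t)\,dt. \tag{1}
$$
This is the identity behind L-moments (Hosking, 1990). It shows why order statistics are preferable to fixed quantiles here: the $k$ expected order statistics average to the mean for every distribution.

Dropping the two extreme outcomes corresponds to the weight
$$
w_k(t)=1-t^{k-1}-(1-t)^{k-1}.
$$
Since $w_2=0$ and $w_k\to1$, the differences $d_k=w_{2k}-w_k$ sum to one over $k=2,4,8,\dots$. Split a block of size $2k$ into two halves. Subtracting from $L_{2k}(w_{2k})$ the average of $L_k(w_k)$ over the halves gives
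$$
D_k=\frac{\text{smaller of the two maxima}+\text{larger of the two minima}}{2k}. \tag{2}
$$
For i.i.d. outcomes, $ED_k=\int d_kQ$.

Let $n_+$ be the number of treated units. For each dyadic $k$ with $2\le k\le n_+/8$, take the $\lfloor(n_+/2k)^{4/5}\rfloor$ disjoint blocks of size $2k$ nearest the cutoff. Regress $D_k$ on block location by least squares, and call the intercept $\hat\theta_{+,k}$. Do the same on the other side, and set
$$
\hat\tau^{\rm ser}=\sum_k\hat\theta_{+,k}-\sum_k\hat\theta_{-,k}. \tag{3}
$$
Level $k$ uses a bandwidth of order $(k/n)^{1/5}$, so more extreme quantiles are smoothed over wider windows. The telescoping sum is borrowed from multilevel Monte Carlo (Giles, 2008). Brown, Cai and Zhou (2008) use blocks, and Yu and Jones (1998) use quantile-dependent bandwidths, to estimate conditional medians and quantiles.

Fix $p\in[1,\infty]$, $r>1$ and $M,B>0$.

**Assumption 1.** Whenever $0\le x-y\le x+y\le1$,
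$$
\|Q_\pm(\cdot|x+y)-2Q_\pm(\cdot|x)+Q_\pm(\cdot|x-y)\|_p\le My^2 .
$$

**Assumption 2.** $\|Q_\pm(\cdot|x)\|_r\le B$ for all $x$. Equivalently, $E(|Y|^r\mid X)\le B^r$.

**Assumption 3.** There are positive constants $C_0,f_+,f_-$ such that the ordered distances $0=x_0\le x_1\le\dots\le x_{n_\pm}$ on each side satisfy the following. For large $n$, $n_\pm\ge n/C_0$, and
$$
\frac{j-i}{C_0n}\le x_j-x_i\le\frac{C_0(j-i)}n\qquad\text{whenever }j-i\ge\sqrt n .
$$
Moreover, $n^{-4/5}\#\{i:x_i\le un^{-1/5}\}\to f_\pm u$ for every $u>0$.

Let $\mathcal P$ be the set of conditional distributions satisfying Assumptions 1 and 2. Assumption 3 is maintained throughout. It holds almost surely if the $X_i$ are i.i.d. with a density that is bounded above and away from zero and has one-sided limits $f_\pm$ at the cutoff.

Assumption 1 bounds $\|\partial_x^2Q_\pm\|_p$ by $M$. Smoothness of the conditional quantiles is also the starting point of quantile RD methods (Qu and Yoon, 2019). The model $Y=m(X)+\sigma(X)\epsilon$ satisfies it with $p=r$ and $M=\|m''\|_\infty+\|\sigma''\|_\infty(E|\epsilon|^r)^{1/r}$. If $\sigma$ is linear on each side, it holds with $p=\infty$ and the usual constant $M=\|m''\|_\infty$. In general, skewness, tail weight and all other features may vary with $x$.

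Put $\gamma=1-1/r$. We say that a class of estimators *cannot beat* the rate $\rho_n$ if, for some $c>0$,
$$
\liminf_n\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P}P(|\hat\tau-\tau|\ge c\rho_n)>0,
$$
where the infimum is over the class.

**Theorem 1.**

(a) Let $p\ge r$. If $r\ne5/3$, then
$$
\sup_{P\in\mathcal P}\big\{E(\hat\tau^{\rm ser}-\tau)^2\big\}^{1/2}=O\big(n^{-\min(2/5,\gamma)}\big).
$$
If $r=5/3$, the bound is $O(n^{-2/5}\log n)$.

(b) For every $p$, the class of all estimators cannot beat $n^{-\min(2/5,\gamma)}$.

(c) Let $r<2$. For every $p$, linear smoothers cannot beat $n^{-2\gamma/(2+\gamma)}$. For $p=1$, the class of all estimators cannot beat this rate.

For example, take $p\ge r=7/4$. The estimator (3) has root mean squared error of order $n^{-2/5}$, although the outcome may have infinite variance. Linear smoothers cannot beat $n^{-6/17}$, even in probability. Assumption 1 with $p=1$ already bounds the second derivative of the mean by $M$. Part (c) therefore also shows that no method can beat $n^{-6/17}$ if only the mean is assumed smooth.

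### 2.3 The effective variance

Call a distribution $F$ *regular* if it has a finite mean and its quantile function $Q$ is twice continuously differentiable on $(0,1)$, with $q=Q'>0$. Let $\mathcal S$ be the set of smooth functions $S(u,t)$ with compact support in $[0,\infty)\times(0,1)$. They need not vanish at $u=0$. Define
$$
T(S)=\int_0^1q(t)S(0,t)\,dt,\qquad \|S\|^2=\iint(\partial_tS)^2\,dt\,du,\qquad \Gamma(S)=\sup_u\|q\,\partial_u^2S(u,\cdot)\|_p .
$$
Think of $u$ as the rescaled distance from the cutoff, and of $S$ as a small displacement of the quantile position $t$. Then $T(S)$ is the change in the mean at the cutoff, $\|S\|^2$ is the information the data carry about the displacement, and $\Gamma(S)$ is the curvature it requires. Let
$$
\kappa_p(F)=\sup\{T(S):S\in\mathcal S,\ \|S\|\le1,\ \Gamma(S)\le1\}.
$$
Let $\kappa_0$ be the best constant in the Landau–Kolmogorov inequality
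$$
|g(0)|\le\kappa_0\|g\|_2^{4/5}\|g''\|_\infty^{1/5},\qquad g\in C_c^\infty[0,\infty). \tag{4}
$$
The *effective variance* is
$$
V_p(F)=\{\kappa_p(F)/\kappa_0\}^{5/2}.
$$
It is positive, is unchanged by a shift of $Y$, and is multiplied by $c^2$ when $Y$ is multiplied by $c>0$.

Let $\sigma^2\in(0,\infty]$ be the variance of $F$ and $I$ its Fisher information for location. As usual, $I=\infty$ if the density is not absolutely continuous on $\mathbb R$.

**Theorem 2.** Let $F$ be regular and $Y\sim F$.

(a) $V_p(F)$ is nonincreasing in $p$, with $V_1(F)=\sigma^2$ and $V_\infty(F)\ge1/I$. In particular, $V_p(F)=\sigma^2$ when $F$ is normal.

(b) If $p>1$ and $F$ is not normal, then $V_p(F)>1/I$. If also $\sigma^2<\infty$, then $V_p(F)<\sigma^2$.

(c) If $5/3<r\le p$, then $V_p(F)\le C_r(E|Y|^r)^{2/r}$, where $C_r$ depends only on $r$.

(d) For every $\psi$ with a positive continuous derivative on the interior of the support,
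$$
V_\infty(F)\le\operatorname{Var}\psi(Y)\cdot\{E\,\psi'(Y)^{-4}\}^{1/2}.
$$

Section 3 shows that, when the two sides have the same error distribution, $(\sigma^2/V_p)^{4/5}$ is an attainable asymptotic relative efficiency (ARE) in mean squared error against every linear smoother. Equivalently, a linear smoother needs at least $\sigma^2/V_p$ times as many observations. By part (c), this factor is unbounded.

For a numerical example, let $\log Y\sim N(0,\varsigma^2)$ and $\psi(y)=y^{2/3}$. Part (d) gives $V_\infty\le\frac94e^{8\varsigma^2/9}(e^{4\varsigma^2/9}-1)$, while $\sigma^2=e^{\varsigma^2}(e^{\varsigma^2}-1)$.

**Table 1.** Lower bounds on the gain with lognormal errors and $p=\infty$.

| | $\varsigma=0.5$ | $\varsigma=1$ | $\varsigma=1.5$ | $\varsigma=2$ |
|---|---|---|---|---|
| Sample size factor | 1.10 | 1.52 | 2.81 | 7.55 |
| ARE | 1.08 | 1.40 | 2.29 | 5.04 |

## 3 Efficient inference on the boundary

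The estimator (3) has the right rate. To obtain the right constant, we give each order statistic its own kernel.

### 3.1 Quantile-specific kernels

Let $\mathcal A$ be the space of polynomials that vanish at $0$ and $1$. A *kernel* is a finite sum $K(u,t)=\sum_lK_l(u)a_l(t)$ with $a_l\in\mathcal A$, $K_l\in C_c^\infty[0,\infty)$ and $\int_0^\infty uK_l(u)\,du=0$. Define
$$
\bar K(t)=\int_0^\infty K(u,t)\,du,\qquad \tilde K(u,t)=\int_u^\infty(y-u)K(y,t)\,dy,\qquad A(K)=\int_0^\infty\|\tilde K(u,\cdot)\|_{p'}\,du .
$$

Take a pair $\mathbf K=(K_+,K_-)$ with $\bar K_\pm=w_m$ for some dyadic $m\ge4$, and a block size $k$ larger than the degrees involved. On each side, set aside the $\lfloor\sqrt n\rfloor$ observations nearest the cutoff as a pilot sample. Divide the others into blocks of size $k$ with locations $\xi_j$. Put $u_j=n^{1/5}\xi_j$ and $G=\#\{j:u_j\le1\}$. Above the cutoff, block $j$ receives the weight polynomial
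$$
\omega_j(t)=G^{-1}\big[K_+(u_j,t)+\{c_0(t)+c_1(t)u_j\}\mathbf 1(u_j\le1)\big],
$$
where $c_0,c_1\in\mathcal A$ are determined by $\sum_j\omega_j=w_m$ and $\sum_ju_j\omega_j=0$. The mean at the cutoff is estimated by
$$
\sum_jL_{k,j}(\omega_j)+\sum_{l\ge m}\hat\theta_{+,l}. \tag{5}
$$
Here $L_{k,j}$ is computed on block $j$, and the second sum is the tail of the series in (3), computed without the pilot sample. Let $\hat\tau_{\mathbf K}$ be the difference of the two sides' estimates. Its normalized bias bound and standard error are given by
$$
b(\mathbf K)=M\{A(K_+)+A(K_-)\},\qquad \hat s_{\mathbf K}^2=n^{4/5}\sum_{\pm}\sum_j\widehat{\operatorname{Var}}_\pm L_k(\omega_j),
$$
where $\widehat{\operatorname{Var}}_\pm$ is the sample variance across pilot blocks of size $k$. No density or score is estimated.

Fix $0<\alpha<1/2$ and $\alpha<\beta<1$. Let $\chi(b,s)$ be the $1-\alpha$ quantile of $|b+sZ|$. Table 2 lists three measures of risk, each with a criterion $\Psi$.

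**Table 2.** Risks, criteria and constants.

| Risk | $\Psi(b,s)$ | $\underline c$ | $\overline c$ |
|---|---|---|---|
| $\beta$ quantile of $\tau-\hat c$ for an interval $[\hat c,\infty)$ | $2b+(z_{1-\alpha}+z_\beta)s$ | $2^{1/5}(z_{1-\alpha}+z_\beta)^{4/5}$ | equal to $\underline c$ |
| Expected length of a two-sided interval | $2\chi(b,s)$ | $2E(z_{1-\alpha}-Z)_+^{4/5}$ | $\inf_{\lambda>0}2\chi(\frac15\lambda^{4/5},\frac45\lambda^{-1/5})$ |
| Root mean squared error | $(b^2+s^2)^{1/2}$ | $2^{9/5}/5$ | $2^{4/5}/\sqrt5$ |

Section S.4 specifies, for each $J$, a menu $\mathcal K_J$ of $J$ kernel pairs and a block size $k_J$. Choose the pair in $\mathcal K_J$ that minimizes $\Psi(b(\mathbf K),\hat s_{\mathbf K})$, and write $\hat\tau,\hat b,\hat s$ for its estimate, bias bound and standard error. With $\epsilon_J=1/\log(J+1)$, the one-sided limit and the two-sided interval are
$$
\hat c=\hat\tau-n^{-2/5}(\hat b+z_{1-\alpha}\hat s+\epsilon_J),\qquad \hat\tau\pm n^{-2/5}\{\chi(\hat b,\hat s)+\epsilon_J\}. \tag{6}
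$$
These have the bias-aware form of Donoho (1994) and Armstrong and Kolesár (2018).

### 3.2 The efficiency bound

A sequence of intervals is *honest* if $\liminf_n\inf_{P\in\mathcal P}P(\tau\in\text{interval})\ge1-\alpha$.

Let $\mathbf F=(F_+,F_-)$ be a pair of regular distributions whose quantile functions satisfy $\|Q_\pm\|_r<B$. Let $\mathcal P(\mathbf F,\eta)$ consist of those $P\in\mathcal P$ with $\|Q_\pm(\cdot|0)-Q_\pm\|_1\le\eta$. For any risk in Table 2, the *local risk* of a procedure is
$$
\mathcal R(\mathbf F)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\mathbf F,\eta)}n^{2/5}\,\text{risk}_n(P).
$$
Finally, define
$$
\Lambda(\mathbf F)=\kappa_0M^{1/5}\left[\left(\frac{V_p(F_+)}{f_+}\right)^{2/3}+\left(\frac{V_p(F_-)}{f_-}\right)^{2/3}\right]^{3/5}. \tag{7}
$$

**Theorem 3.** Consider any row of Table 2.

(a) Let $p\ge1$, $r>1$ and $\Lambda(\mathbf F)<\infty$. Every sequence of estimators, or of honest intervals, has $\mathcal R(\mathbf F)\ge\underline c\,\Lambda(\mathbf F)$.

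(b) Let $\min(p,r)>5/3$. There is a sequence $J=J_n\to\infty$, not depending on $\mathbf F$, such that the intervals (6) are honest and the procedure of Section 3.1 has
$$
\mathcal R(\mathbf F)\le\overline c\,\Lambda(\mathbf F)<\infty\qquad\text{simultaneously for all }\mathbf F .
$$

For one-sided intervals the two bounds coincide, so the theorem gives the exact local minimax constant. In the other two rows a gap remains. The ratio $\underline c/\overline c$ is about $0.96$ for two-sided 95% intervals, and it is $(4/5)^{1/2}$ for root mean squared error. The same factors appear in the standard bounds for linear procedures in the Gaussian model.

**Corollary 1.** Let $\min(p,r)>5/3$, and let $F_\pm$ have finite variances $\sigma_\pm^2$. Define $\Lambda_\sigma$ by (7) with $\sigma_\pm^2$ in place of $V_p(F_\pm)$. Every sequence of linear smoothers has local root mean squared error at least $\overline c\,\Lambda_\sigma$. Hence the ARE of $\hat\tau$ against any linear smoother is at least $(\Lambda_\sigma/\Lambda)^2$, which exceeds one unless both $F_+$ and $F_-$ are normal.

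**Remark 1.** Some assumption beyond smoothness of the mean is necessary for these gains. Since $V_1=\sigma^2$, Theorem 3(a) with $p=1$ shows that the Gaussian lower bounds hold at every regular distribution with finite variance when only the mean is restricted.

**Remark 2.** With a fixed number of quantiles, LCQR estimates the jump in their average. Every $\mathcal P(\mathbf F,\eta)$ contains distributions for which this differs from $\tau$, and a bias correction proportional to the squared bandwidth does not remove the difference. The gain in Corollary 1 has another source. The mean requires weights that integrate to the same total at every quantile, but the distribution of those weights over the running variable is free.

**Remark 3.** By Theorems 2(b) and 3(a), no honest one-sided interval attains the length corresponding to $1/I$ at any non-normal regular distribution. This does not contradict Young, Shah and Samworth (2026), whose conditions differ and include access to a suitable score estimator. Their method also draws on a wider window. Under Assumption 1, the shape of the distribution can bend within that window, and $V_p-1/I$ measures the resulting cost.

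## 4 Extensions

### 4.1 A simpler procedure with more than two moments

If $r>2$, the extreme order statistics need not be removed. One may allow arbitrary polynomials $a_l$, require $\bar K_\pm=1$, and omit the series in (5). The proof of Lemma 7 uses only that the block statistics have a bounded moment of order above two. It therefore applies with $R_n=0$, for every $p\ge1$ and every fixed block size. The procedure is then a multivariate linear smoother applied to the sorted blocks, and kernels that do not depend on $t$ give ordinary linear smoothers.

### 4.2 Fuzzy designs

In a fuzzy design the effect is $\tau$ divided by the jump in the treatment probability. Quantile smoothness is not appropriate for a binary variable, so the denominator should be estimated by LLR. Suppose the treatment probability has a bounded second derivative on each side and its jump is bounded away from zero. The denominator is then estimated at rate $n^{-2/5}$, and the ratio with numerator (3) converges in probability at the rate in Theorem 1(a). We do not derive the efficiency constant for this case.

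## 5 Conclusions

Smooth conditional quantiles carry information about the mean treatment effect that linear smoothers do not use. They lower the number of moments needed for the usual rate from $2$ to any number above $5/3$. They also reduce the efficiency bound at every non-normal regular distribution, although never to the Fisher information bound. Neither conclusion needs symmetry.

The results are asymptotic. In particular, Theorem 3(b) requires $J_n$ to grow slowly but gives no explicit rate, and we have not studied finite-sample performance. A practical choice of block size, the logarithm at $r=5/3$, and the bound for fuzzy designs remain open.

---

# Supplementary Material

## S.1 Notation

We omit the sign when working on one side. Lowering $r$ enlarges $\mathcal P$, so for all upper bounds we may assume
$$
1<r<2,\qquad r\le p. \tag{A.1}
$$
When $\min(p,r)>5/3$ we keep $r>5/3$, and then $\delta=\gamma-2/5$ is positive. Let $\mathcal F$ be the set of distributions with $\|Q\|_r\le B$. Constants $C$ depend only on $p,r,M,B,C_0$ unless stated otherwise. Sums over levels are dyadic.

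For bounded $a$, put $\mu_a(x)=\int a(t)Q(t|x)\,dt$. For $a\in\mathcal A$ and $Y\sim F$, put
$$
\psi_a(y)=\int_0^ya(F(z))\,dz,\qquad \|a\|_F^2=\operatorname{Var}\psi_a(Y).
$$
For a kernel, put $\|K\|_F^2=\int\|K(u,\cdot)\|_F^2\,du$. Direct integration gives
$$
\|d_k\|_{r'}\le\|1-w_k\|_{r'}\le2k^{-\gamma}. \tag{A.2}
$$

Let $H=H_0^1(0,1)$, with norm $\|v\|_H=\|v'\|_2\ge\|v\|_\infty$. Then $\|S\|$ is the norm of $L^2(\mathbb R_+;H)$. Suppose $F$ is regular and $\psi$ is continuously differentiable. For $v\in C_c^\infty(0,1)$, we have $\int\psi'(Q)qv=-\int\psi(Q)v'$. The derivatives $v'$ are dense among mean-zero functions in $L^2$. Hence
$$
\sup\Big\{\int\psi'(Q)\,qv:\ v\in C_c^\infty(0,1),\ \|v\|_H\le1\Big\}=\{\operatorname{Var}\psi(Y)\}^{1/2}. \tag{A.3}
$$
A finite mean implies $\int t(1-t)q(t)\,dt<\infty$. Thus, for $a\in\mathcal A$, the map $v\mapsto\int aqv$ is a continuous functional on $H$, and its norm is $\|a\|_F$.

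Let $K\in C_c^\infty[0,\infty)$ satisfy $\int uK=0$, and let $g$ have a Lipschitz derivative. Taylor's formula gives
$$
\int Kg=\bar K\,g(0)+\int\tilde Kg''. \tag{A.4}
$$
Fix one such function $K_0$ with $\bar K_0=1$. Applying (A.4) to $\rho^{-1}K_0(\cdot/\rho)$ yields
$$
|g(0)|\le\rho^{-1/2}\|K_0\|_2\|g\|_2+\rho^2\|\tilde K_0\|_1\|g''\|_\infty\qquad(\rho>0). \tag{A.5}
$$
So $\kappa_0<\infty$. Also, convergence in $L^2$ with bounded second derivatives implies convergence at $0$.

## S.2 Lemmas and proof for Theorem 1

**Lemma 1.** For bounded $a$, the function $\mu_a$ has a Lipschitz derivative, with $|\mu_a''|\le M\|a\|_{p'}$ almost everywhere. Moreover,
$$
\|Q(\cdot|x)-Q(\cdot|y)\|_{\min(p,r)}\le(2B+M)|x-y|.
$$

*Proof.* The functions $M\|a\|_{p'}x^2/2\pm\mu_a(x)$ are bounded and midpoint convex on $[0,1]$, hence convex. This gives the first claim, including continuity at the endpoints. Next,
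$$
|\mu_a'|\le|\mu_a(1)-\mu_a(0)|+\|\mu_a''\|_\infty\le2B\|a\|_{r'}+M\|a\|_{p'} .
$$
The second claim follows by duality. ∎

**Lemma 2.** Assume (A.1).

(i) Let $R$ be the second largest absolute value among $k$ independent variables with distributions in $\mathcal F$. Then $ER^\nu\le C_\nu k^{\nu/r}$ for $0<\nu<2r$. For outcomes of this kind, $ED_k^2\le Ck^{-2\gamma}$.

(ii) For $a\in\mathcal A$, $k>\deg a$, and i.i.d. outcomes from $F\in\mathcal F$,
$$
\|a\|_F^2\le k\operatorname{Var}L_k(a)\le\|a\|_F^2+C_a/k .
$$

(iii) For $F\in\mathcal F$, $\|d_k\|_F\le Ck^{1/2-\gamma}$.

(iv) For $a\in\mathcal A$ and $F_1,F_2\in\mathcal F$, $\big|\|a\|_{F_1}^2-\|a\|_{F_2}^2\big|\le C_a\|Q_1-Q_2\|_1$.

Here $C$ depends only on $r$ and $B$, and $C_a$ is bounded on bounded sets of polynomials of a given degree.

*Proof.* (i) A union bound over pairs gives $P(R>y)\le(kB^ry^{-r})^2$. Integrating proves the moment bound. Every order statistic other than the two extremes is at most $R$ in absolute value. Both terms in (2) are such order statistics of the full block. Hence $|D_k|\le R/k$, with $R$ computed from its $2k$ outcomes.

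(ii) Let $d=\deg a+1$. The U-statistic with kernel $L_d(a)$ is a linear combination of the $k$ order statistics, and its expectation is $\int aQ$ for every bounded $Q$. By (1) and uniqueness of the Bernstein coefficients, it equals $L_k(a)$. As $a(0)=a(1)=0$, the kernel omits the extremes, so its second moment is bounded by (i).

The derivative of $d\,L_d(a)$ in its first argument $y$ is the coefficient attached to the rank of $y$. That rank, minus one, is binomial with parameters $d-1$ and $F(y)$. The expected derivative is therefore $a(F(y))$, and
$$
d\,E\{L_d(a)\mid Y_1=y\}=\psi_a(y)+\text{constant}.
$$
In the variance decomposition of Hoeffding (1948), the first term is thus $\|a\|_F^2/k$. The others are nonnegative and at most $C_a/k^2$.

(iii) Averaging $D_k$ over all splits of the block gives $L_{2k}(d_k)$. By (i) and (ii), $\|d_k\|_F^2\le2kED_k^2\le Ck^{1-2\gamma}$.

(iv) Since $|a(t)|\le\|a'\|_\infty\min(t,1-t)$, we have $|\psi_a|\le B\|a'\|_\infty$. The function $\psi_a$ has Lipschitz constant $\|a\|_\infty$. Its versions for $F_1$ and $F_2$ differ by at most $\|a'\|_\infty\int|F_1-F_2|=\|a'\|_\infty\|Q_1-Q_2\|_1$. Coupling the outcomes through a common uniform variable gives the claim. ∎

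**Lemma 3.** Assume (A.1). For large $n$, all dyadic $2\le m\le n_+/8$ and all $P\in\mathcal P$,
$$
\Big\{E\Big(\sum_{k\ge m}\hat\theta_k-\mu_{1-w_m}(0)\Big)^2\Big\}^{1/2}\le Cn^{-2/5}\sum_{m\le k\le n}k^{2/5-\gamma}+Cn^{-\gamma}.
$$

*Proof.* Fix a level $k$. Let $G\ge3$ be its number of blocks and put $h=2kG/n$. Then $G\asymp(n/k)^{4/5}$ and $h\asymp(k/n)^{1/5}$. By Assumption 3, all observations used lie in $[0,C_0h]$.

At least a quarter of the ordered pairs of block indices differ by $G/4$ or more. The locations $\xi_j$ of such blocks differ by at least $h/(4C_0)$. The sample variance of the $\xi_j$ is therefore at least $h^2/C$. It follows that the least squares intercept weights satisfy
$$
\sum_j\omega_j=1,\qquad\sum_j\omega_j\xi_j=0,\qquad|\omega_j|\le C/G .
$$
By Lemma 2(i), the standard deviation of $\hat\theta_k$ is at most $Ck^{-\gamma}G^{-1/2}$.

For the bias, write $Y_i=Q(U_i|x_i)$ with independent uniform $U_i$. Within block $j$, replace $Y_i$ by $Y_i'=Q(U_i|\xi_j)$. This changes $D_k$ by at most $\max_i|Y_i-Y_i'|/k$. If the block has width $\Delta_j$, Lemma 1 bounds the expected change by $(2k)^{1/r}(2B+M)\Delta_j/k$. Since $\sum_j\Delta_j\le C_0h$, the replacement changes $E\hat\theta_k$ by at most
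$$
Ck^{-\gamma}h/G\le Ck^{-\gamma}k/n .
$$
After the replacement, the expectation is $\sum_j\omega_j\mu_{d_k}(\xi_j)$. By Lemma 1, (A.2) and $p'\le r'$, this differs from $\mu_{d_k}(0)$ by at most $Ck^{-\gamma}h^2$.

The root mean squared error of $\hat\theta_k$ for $\mu_{d_k}(0)$ is thus at most $Ck^{-\gamma}(k/n)^{2/5}$. Sum these bounds over $k\ge m$. The omitted levels contribute $\mu_{1-w_l}(0)$ for some $l>n_+/8$, which is $O(n^{-\gamma})$ by (A.2). ∎

The next lemma supplies the lower bounds of order $n^{-2/5}$ in both Theorems 1 and 3. Write $\Lambda=\Lambda(\mathbf F)$ and
$$
\Lambda_\pm=\kappa_p(F_\pm)M^{1/5}f_\pm^{-2/5},\qquad\pi_\pm=(\Lambda_\pm/\Lambda)^{5/3}. \tag{A.6}
$$
By (7), $\pi_++\pi_-=1$.

**Lemma 4.** Let $\mathbf F$ be as in Section 3.2, with $\Lambda<\infty$, and let $\lambda>0$ and $0<e<1$. There are a number $T\ge(1-e)\Lambda\lambda^{4/5}$ and families $P_{n,\theta}$, $|\theta|\le1$, with the following properties.

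(i) For each $\eta>0$, they lie in $\mathcal P(\mathbf F,\eta)$ for large $n$. Under $P_{n,0}$ the conditional distributions are $F_\pm$ for all $x$.

(ii) Their treatment effects are continuous in $\theta$ and satisfy $\tau_n(\theta)=\tau_n(0)+\theta Tn^{-2/5}+O(n^{-4/5})$, uniformly in $\theta$.

(iii) Under $P_{n,0}$, there are variables $W_n\Rightarrow N(0,\lambda^2)$ such that, whenever $\theta_n\to\theta$,
$$
\log\frac{dP_{n,\theta_n}}{dP_{n,0}}=\theta W_n-\frac{\theta^2\lambda^2}2+o_P(1).
$$

*Proof.* Replacing $S(u,t)$ by $cS(u/\rho,t)$ multiplies $T(S)$, $\|S\|$ and $\Gamma(S)$ by $c$, $c\rho^{1/2}$ and $c\rho^{-2}$. We can therefore choose $S_\pm\in\mathcal S$ with
$$
f_\pm\|S_\pm\|^2=\pi_\pm\lambda^2,\qquad\Gamma(S_\pm)<M,\qquad T(S_\pm)\ge(1-e)\pi_\pm\Lambda\lambda^{4/5}.
$$
Put $T=T(S_+)+T(S_-)$ and $h=n^{-1/5}$. Define $P_{n,\theta}$ by
$$
Q_\pm^\theta(t|x)=Q_\pm\big(t\pm\theta h^2S_\pm(x/h,t)\big).
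$$
For large $n$, the argument is an increasing diffeomorphism of $(0,1)$ that equals the identity outside a fixed compact set. So $Q_\pm^\theta$ is a quantile function. Uniformly in all arguments,
$$
Q_\pm^\theta=Q_\pm\pm\theta h^2q_\pm S_\pm+O(h^4),\qquad\partial_x^2Q_\pm^\theta=\pm\theta q_\pm\partial_u^2S_\pm+O(h^2).
$$
This proves (i) and (ii).

The variable $F_\pm(Y_i)$ is uniform under $P_{n,0}$. Under $P_{n,\theta}$ it has density $1+e_i$, where
$$
\int e_i=0,\qquad e_i(t)=\mp\theta h^2\partial_tS_\pm(x_i/h,t)+O(h^4).
$$
Only $O(h^{-4})$ of the $e_i$ are nonzero. Expand $\log(1+e_i)=e_i-e_i^2/2+O(h^6)$. The $O(h^4)$ remainders in the $e_i$ have mean zero and total variance $O(h^4)$. By Assumption 3, $h^4\sum_i\int(\partial_tS_\pm(x_i/h,t))^2dt\to\lambda^2$, where the sum covers both sides. The central limit theorem for the linear terms and Chebyshev's inequality for the quadratic terms give (iii). ∎

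By (iii), these experiments converge to the observation of one $N(\theta\lambda,1)$ variable. We use two standard consequences (Le Cam, 1986; van der Vaart, 1998).

- A test with asymptotic level $\alpha$ at $\theta_n\to\theta$ has limiting power at most $\Phi(\lambda|\theta'-\theta|-z_{1-\alpha})$ at $\theta'$.
- The limiting maximum squared-error risk for estimating $\theta$ is at least the minimax risk in the normal experiment.

**Proof of Theorem 1.** Part (a) is Lemma 3 with $m=2$, since $w_2=0$.

For (b), apply Lemma 4 to centered normal $F_\pm$ with small variance. Here $\Lambda<\infty$ by Theorem 2(a), whose proof does not use this theorem. The distributions $P_{n,0}$ and $P_{n,1}$ are mutually contiguous and their effects differ by order $n^{-2/5}$, so this rate cannot be beaten.

In the remaining constructions, the outcomes below the cutoff are zero. Compare zero outcomes above the cutoff with i.i.d. outcomes equal to $B(2n)^{1/r}$ with probability $1/(2n)$ and to zero otherwise. The samples coincide with probability at least $1/2$, and the effects differ by $B(2n)^{-\gamma}$. This is the usual argument for a single mean (Devroye et al., 2016), and it completes (b).

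For (c), let $h=n^{-\gamma/(2+\gamma)}$, so that $(nh)^{-\gamma}=h^2$. The number $N$ of treated observations with $x_i<h$ is at most $C_0nh$.

First let $p=1$, and put $\pi=1/(2C_0nh)$. For a small constant $c$, the quantile functions
$$
Q_+(t|x)=c\,\pi^{-1/r}(1-x/h)_+^2\,\mathbf 1(t>1-\pi)
$$
define a member of $\mathcal P$, because $\|Q_+\|_r\le c$ and $\|\partial_x^2Q_+\|_1\le2c\pi^\gamma h^{-2}$. All outcomes are zero with probability at least $1/2$, while $\tau=c\pi^\gamma\asymp h^2$. So no estimator can beat $h^2$.

Now let $p$ be arbitrary and consider a linear smoother with weights $\omega_i$. Suppose first that $\sum_{i\le N}|\omega_i|\le1/2$. Take the two noiseless models $Y=\pm c(h-x)_+^2$, with $c$ small. Their effects differ by $2ch^2$ and the estimates differ by at most $ch^2$. One of the errors is therefore at least $ch^2/2$.

Suppose instead that $\sum_{i\le N}|\omega_i|>1/2$. Since $\sum_{j\le N}j^{-1/r}\le N^\gamma/\gamma$, there is a $j$ for which the $j$th largest of these absolute weights is at least $(\gamma/2)N^{-\gamma}j^{-1/r}$. Let the outcomes be i.i.d., equal to each of $\pm Bj^{1/r}$ with probability $1/(2j)$ and to zero otherwise. Then $\tau=0$. With probability at least $1/2$, one of the $j$ most heavily weighted outcomes is nonzero. Condition on everything except the sign of the first such outcome. For at least one of its two signs, the error is at least $(\gamma/2)BN^{-\gamma}\ge h^2/C$. ∎

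## S.3 Lemmas and proof for Theorem 2

Throughout this section, $F$ is regular.

**Lemma 5.** Suppose $S\in L^2(\mathbb R_+;H)$ satisfies
$$
\Big|\iint\varphi''(u)a(t)q(t)S(u,t)\,dt\,du\Big|\le\|\varphi\|_1\|a\|_{p'} \tag{A.7}
$$
for all $\varphi\in C_c^\infty(0,\infty)$ and $a\in\mathcal A$. Then there are $S_j\in\mathcal S$ with $\|S_j-S\|\to0$ and $\limsup_j\Gamma(S_j)\le1$.

*Proof.* Inequality (A.7) extends to $a\in C_c(0,1)$, by approximating $a(t)/\{t(1-t)\}$ uniformly by polynomials. We modify $S$ in four steps, each of which changes it arbitrarily little in norm.

*Step 1.* Replace $S(u)$ by $\int\varphi(y)S(u+y)\,dy$, where $\varphi\in C_c^\infty(0,\infty)$ is a probability density concentrated near zero. The result is a smooth map from $[0,\infty)$ to $H$. By Cauchy–Schwarz, it and its derivatives tend to zero in $H$ as $u\to\infty$. Applying (A.7) to translates of $\varphi$ gives $\|q\,\partial_u^2S(u)\|_p\le1$ for every $u$.

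*Step 2.* Multiply by a cutoff $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, $\zeta=1$ on $[e,1-e]$, and $|\zeta'(t)|\le C/\min(t,1-t)$. This does not increase $\Gamma$. Hardy's inequality gives $\|v/\min(t,1-t)\|_2\le2\|v\|_H$. These multiplications are therefore uniformly bounded on $H$ and converge strongly to the identity as $e\to0$.

*Step 3.* Convolve in $t$ with a narrow smooth probability density. Since $q$ is positive and uniformly continuous near the support of $\zeta$, Young's inequality shows that $\Gamma$ increases by at most a factor tending to one.

*Step 4.* Multiply by $\zeta_1(u-u_0)$, where $\zeta_1$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. The extra terms in the second derivative are $2\zeta_1'\partial_uS+\zeta_1''S$. They tend to zero uniformly as $u_0\to\infty$, and $q$ is bounded on their support. ∎

The next lemma shows that the least favorable displacements and the best kernels have the same value. It adapts the duality of Donoho (1994) to the quantile process.

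**Lemma 6.** Assume (A.1), $r>5/3$ and $F\in\mathcal F$. For $a\in\mathcal A$, define the seminorm
$$
N(a)=\inf\{A(K)+\|K\|_F:\ \bar K=a\}.
$$
Then $\kappa_p(F)\le C$, and $N(w_m)\le\kappa_p(F)+Cm^{-\delta}$ for all dyadic $m$. Here $C$ depends only on $r$ and $B$.

*Proof.* For a kernel $K$, let $K^\rho(u,t)=\rho^{-1}K(u/\rho,t)$. This leaves $\bar K$ unchanged, and
$$
A(K^\rho)=\rho^2A(K),\qquad\|K^\rho\|_F=\rho^{-1/2}\|K\|_F. \tag{A.8}
$$
Let $K^{[k]}$ be $K_0(u)d_k(t)$ rescaled with $\rho=k^{1/5}$. By (A.2) and Lemma 2(iii),
$$
\overline{K^{[k]}}=d_k,\qquad A(K^{[k]})+\|K^{[k]}\|_F\le Ck^{-\delta}. \tag{A.9}
$$
This holds for every distribution in $\mathcal F$, regular or not.

Let $S\in\mathcal S$ have $\|S\|\le1$ and $\Gamma(S)\le1$. By (A.3), (A.4) and Hölder's inequality, every kernel satisfies
$$
\Big|\int\bar Kq\,S(0,\cdot)\Big|=\Big|\iint KqS-\iint\tilde Kq\,\partial_u^2S\Big|\le\|K\|_F+A(K).
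$$
Apply this to $K^{[k]}$ and sum over $k\ge m$ to obtain
$$
\Big|T(S)-\int w_mq\,S(0,\cdot)\Big|\le Cm^{-\delta}. \tag{A.10}
$$
The case $m=2$ gives $\kappa_p(F)\le C$.

Now fix $m$. By the Hahn–Banach theorem, there is a linear functional $\ell$ on $\mathcal A$ with $|\ell|\le N$ and $\ell(w_m)=N(w_m)$. Let $\mathcal V$ be the span of the products $\varphi(u)a(t)$ with $\varphi\in C_c^\infty[0,\infty)$ and $a\in\mathcal A$. The map $(\tilde K,K)\mapsto\ell(\bar K)$ is linear on a subspace of $\mathcal V\times\mathcal V$. It is dominated there by the seminorm
$$
(W,K)\mapsto\int\|W(u,\cdot)\|_{p'}\,du+\|K\|_F .
$$
Extend it to $\mathcal V\times\mathcal V$ under the same bound. By (A.3) and the Riesz representation theorem, every kernel then satisfies
$$
\ell(\bar K)=\ell_1(\tilde K)+\iint KqS, \tag{A.11}
$$
where $|\ell_1(W)|\le\int\|W(u,\cdot)\|_{p'}du$, and $S\in L^2(\mathbb R_+;H)$ has $\|S\|\le1$.

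Put $g_a(u)=\int aq\,S(u,\cdot)$. For $\varphi\in C_c^\infty(0,\infty)$, the kernel $K=\varphi''a$ has $\bar K=0$ and $\tilde K=\varphi a$. So (A.11) gives $\int\varphi''g_a=-\ell_1(\varphi a)$. This proves (A.7) and shows that $g_a$ has a version with a Lipschitz derivative. It also gives $\ell_1(\varphi a)=-\int\varphi g_a''$, an identity that extends to all $\varphi\in C_c^\infty[0,\infty)$ by continuity in $L^1$. Taking $K=K_0a$ in (A.11) and using (A.4), we find
$$
\ell(a)=\int K_0g_a-\int\tilde K_0g_a''=g_a(0).
$$

Let $S_j$ be given by Lemma 5. The functions $u\mapsto\int w_mq\,S_j(u,\cdot)$ converge to $g_{w_m}$ in $L^2$ and have bounded second derivatives. By (A.5), their values at zero converge to $\ell(w_m)=N(w_m)$. Divide $S_j$ by $\max\{1,\|S_j\|,\Gamma(S_j)\}$, which tends to one, and apply (A.10). This yields $\kappa_p(F)\ge N(w_m)-Cm^{-\delta}$. ∎

**Proof of Theorem 2.** By the scaling used in Lemma 4,
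$$
\kappa_p(F)=\sup_{S\in\mathcal S,\,S\ne0}\frac{T(S)}{\|S\|^{4/5}\Gamma(S)^{1/5}}. \tag{A.12}
$$
Choose $g_j\in C_c^\infty[0,\infty)$ with $\|g_j\|_2=\|g_j''\|_\infty=1$ and $g_j(0)\to\kappa_0$. Let $f_Y$ be the density of $F$ and put $v_0=1/q=f_Y\circ Q$. Then $v_0'=(f_Y'/f_Y)\circ Q$. We will twice use the following observation:

$(\ast)$ *If $v_0\in H$ and $-v_0''=cq$ weakly for a constant $c$, then $F$ is normal.*

Indeed, $f_Y'/f_Y$ is then affine, so $\log f_Y$ is a polynomial of degree at most two on the support. Since $v_0\in H$, the density tends to zero at both ends of the support. This forces a normal density on $\mathbb R$.

*Part (a).* Monotonicity follows from that of the $L^p$ norms.

For $S\in\mathcal S$, the function $g(u)=\int qS(u,\cdot)$ has $\|g''\|_\infty\le\Gamma(S)$. By (A.3), it has $\|g\|_2\le\sigma\|S\|$. Inequality (4) then gives $V_p\le\sigma^2$.

Conversely, take $S=g_jv$, where $v\in C_c^\infty(0,1)$ is nonnegative and $\int qv=1$. For $p=1$ we have $\Gamma(S)=1$, so (A.12) gives $V_1\ge\|v\|_H^{-2}$. The supremum in (A.3) for $\psi(y)=y$ is unchanged if $v$ is required to be nonnegative, as one sees by mollifying $|v|$. Hence $V_1=\sigma^2$.

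If $I=\infty$, then $V_\infty>0=1/I$. If $I<\infty$, then $v_0\in H$ and $\|v_0\|_H^2=I$. Steps 2 and 3 of Lemma 5 give $v_j\in C_c^\infty(0,1)$ with $v_j\to v_0$ in $H$ and $0\le qv_j\le1+o(1)$. By bounded convergence, $\int qv_j\to1$. Substituting $S=g_jv_j$ in (A.12) gives $V_\infty\ge1/I$.

*Part (b), lower inequality.* It suffices to treat $p=\infty$ and $I<\infty$. By $(\ast)$, the functional $v\mapsto\langle v_0,v\rangle_H$ is not a multiple of $v\mapsto\int qv$. So there is $v\in C_c^\infty(0,1)$ with $\int qv=0$ and $\langle v_0,v\rangle_H=-1$.

Choose $\varphi\in C_c^\infty[0,\infty)$ with $\varphi(0)=1$, stretched so that $\zeta=\|\varphi''\|_\infty$ satisfies
$$
\zeta\le1/\kappa_0,\qquad\zeta\|qv\|_\infty<4/(\kappa_0I).
$$
Along a subsequence, $\int g_j\varphi\to c_\varphi$. Applying (4) to $g_j+e\varphi$, for $e>0$, gives
$$
\kappa_0+e\le\kappa_0\big(1+2ec_\varphi+e^2\|\varphi\|_2^2\big)^{2/5}(1+e\zeta)^{1/5}.
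$$
Letting $e\downarrow0$ shows that $5/\kappa_0\le4c_\varphi+\zeta$. Hence $c_\varphi\ge1/\kappa_0$.

Now take $S_j=g_jv_j+e\varphi v$. Then $T(S_j)\to\kappa_0$ and
$$
\limsup_j\|S_j\|^4\Gamma(S_j)\le\{I-2ec_\varphi+O(e^2)\}^2\,(1+e\zeta\|qv\|_\infty).
$$
The right side is less than $I^2$ for small $e$. By (A.12), $V_\infty>1/I$.

*Part (b), upper inequality.* Suppose $p>1$ and $V_p=\sigma^2<\infty$. Define
$$
v_*(t)=\sigma^{-2}\int_t^1\{Q(y)-EY\}\,dy\ge0 .
$$
Then $\|v_*\|_H=1/\sigma$, and $\langle v_*,v\rangle_H=\sigma^{-2}\int qv$ for compactly supported $v\in H$. Increasing cutoffs as in Step 2 give $\int qv_*=1$.

Take $S_j\in\mathcal S$ with $\|S_j\|\le1$, $\Gamma(S_j)\le1$ and $T(S_j)\to\kappa_0\sigma^{4/5}$. Put $\bar g_j(u)=\int qS_j(u,\cdot)$. Orthogonal projection in $H$ gives
$$
\sigma^{-2}\|\bar g_j\|_2^2+\|S_j-\bar g_jv_*\|^2=\|S_j\|^2\le1 .
$$
By (4), $\liminf_j\|\bar g_j\|_2\ge\sigma$. Therefore $\|\bar g_j\|_2\to\sigma$ and $\|S_j-\bar g_jv_*\|\to0$.

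For $a\in C_c(0,1)$, put $c_a=\int aqv_*$ and $g_{a,j}(u)=\int aqS_j(u,\cdot)$. The difference $g_{a,j}-c_a\bar g_j$ tends to zero in $L^2$ and, by (A.5), at $u=0$. Applying (4) to $g_{a,j}$ and passing to the limit gives
$$
|c_a|\kappa_0\sigma^{4/5}\le\kappa_0(|c_a|\sigma)^{4/5}\|a\|_{p'}^{1/5}.
$$
So $|c_a|\le\|a\|_{p'}$ for all such $a$, and $\|qv_*\|_p\le1=\int qv_*$. Since $p>1$, this forces $qv_*=1$, that is, $v_*=v_0$. But $-v_*''=q/\sigma^2$, so $F$ is normal by $(\ast)$.

*Part (c).* Rescale so that $E|Y|^r=1$. Lower $r$ into $(5/3,2)$ if necessary, and apply Lemma 6 with $B=1$.

*Part (d).* Let $p=\infty$, $\|S\|\le1$ and $\Gamma(S)\le1$. The function $v(t)=\|S(\cdot,t)\|_2$ is Lipschitz with compact support, and $\|v\|_H\le1$. Applying (4) for each $t$ gives $q(t)S(0,t)\le\kappa_0\{q(t)v(t)\}^{4/5}$. By Hölder's inequality,
$$
T(S)\le\kappa_0\Big\{\int\psi'(Q)\,qv\Big\}^{4/5}\Big\{\int\psi'(Q)^{-4}\Big\}^{1/5}.
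$$
The claim follows from (A.3). ∎

## S.4 Lemma and proofs for Theorem 3 and Corollary 1

Let $\mathbf F_P$ be the pair of distributions at the cutoff under $P$. For a kernel pair, define
$$
s(\mathbf K,\mathbf F)^2=\|K_+\|_{F_+}^2/f_++\|K_-\|_{F_-}^2/f_- .
$$
Define $s_k(\mathbf K,\mathbf F)$ in the same way, with $k\operatorname{Var}_FL_k(a)$ in place of $\|a\|_F^2$.

**Lemma 7.** Assume (A.1) and $r>5/3$. Fix $\mathbf K$, $m$ and $k$ as in Section 3.1, and write $s_k=s_k(\mathbf K,\mathbf F_P)$. Then
$$
n^{2/5}(\hat\tau_{\mathbf K}-\tau)=b_n+Z_n+R_n,
$$
where $b_n$ is nonrandom and $(Z_n,R_n)$ is independent of the pilot sample. Uniformly over $\mathcal P$:

(i) $|b_n|\le b(\mathbf K)+o(1)$;

(ii) $EZ_n=0$, $EZ_n^2=s_k^2+o(1)$, and the Lévy distance between the law of $Z_n$ and $N(0,s_k^2)$ tends to zero;

(iii) $(ER_n^2)^{1/2}\le Cm^{-\delta}+o(1)$, with $C$ independent of $\mathbf K$, $m$ and $k$;

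(iv) $E|\hat s_{\mathbf K}^2-s_k^2|\to0$.

*Proof.* Removing the pilot sample preserves Assumption 3, with a larger $C_0$. Let $R_n$ be the normalized error of the series terms in (5). Then (iii) is Lemma 3. Let $b_n$ and $Z_n$ be the normalized bias and the normalized centered part of the remaining terms. We analyze one side, with $h=n^{-1/5}$, and allow constants to depend on $K$ and $k$.

By Assumption 3, $G\sim fn^{4/5}/k$, and the measure with mass $1/G$ at each $u_j$ converges vaguely to Lebesgue measure on $[0,\infty)$. The linear system for $c_0,c_1$ therefore has a nonsingular limiting matrix and a right side tending to zero. So $c_0,c_1\to0$.

As in Lemma 3, replace each outcome by its quantile coupling at the block location. The block statistics are Lipschitz in the outcomes, the weights are $O(1/G)$, and the block widths sum to $O(h)$. The expectation thus changes by $O(h/G)=O(1/n)$.

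Write $\omega_j=\sum_l\omega_{jl}a_l$, with the $a_l$ linearly independent. By (1), the two constraints on the weights and Taylor's formula, the remaining bias is
$$
h^2\int_0^\infty\sum_l\mu_{a_l}''(hu)\sum_j\omega_{jl}(u_j-u)_+\,du .
$$
The inner sum over $j$ vanishes outside a fixed compact set and converges uniformly to $\tilde K_l(u)$. By Lemma 1, for almost every $x$,
$$
\Big|\sum_ly_l\,\mu_{a_l}''(x)\Big|\le M\Big\|\sum_ly_la_l\Big\|_{p'}
$$
holds for all rational vectors $(y_l)$, and hence for all vectors. The bias is therefore at most $h^2\{MA(K)+o(1)\}$ in absolute value. This proves (i).

Since $2r>3$, Lemma 2(i) shows that the vectors $(L_{k,j}(a_l))_l$ have uniformly bounded third moments. Couple each block with an i.i.d. block at $x=0$. By Lemma 1, the two vectors differ by $O(h)$ in $L^1$, and hence by $o(1)$ in $L^2$. Their covariance matrices thus differ by $o(1)$, uniformly over the blocks used. It follows that
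$$
n^{4/5}\sum_j\operatorname{Var}L_{k,j}(\omega_j)=\frac1f\int_0^\infty k\operatorname{Var}L_k(K(u,\cdot))\,du+o(1),
$$
where the variance on the right is computed at the cutoff. The third absolute moments of the normalized summands add up to $O(G^{-1/2})$. Lyapunov's theorem gives (ii).

The same coupling and moment bound apply to the pilot blocks, whose number tends to infinity. Their sample covariance matrix is therefore consistent in $L^1$, uniformly over $\mathcal P$. This gives (iv). ∎

**Proof of Theorem 3(a).** We use the families of Lemma 4.

*One-sided intervals.* Take $2\lambda<z_{1-\alpha}+z_\beta$. By honesty, the test that rejects when $\hat c>\tau_n(-1)$ has asymptotic level $\alpha$ at $\theta=-1$. Its limiting power at $\theta=1$ is at most $\Phi(2\lambda-z_{1-\alpha})<\beta$. Under $P_{n,1}$, the $\beta$ quantile of $\tau_n(1)-\hat c$ is thus eventually at least $\tau_n(1)-\tau_n(-1)$. So $\mathcal R(\mathbf F)\ge2(1-e)\Lambda\lambda^{4/5}$. Let $e\downarrow0$ and $2\lambda\uparrow z_{1-\alpha}+z_\beta$.

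*Two-sided intervals.* We follow the argument of Pratt (1961), as do Armstrong and Kolesár (2018). Given $y\ne0$ and $\lambda>(|y|/\Lambda)^{5/4}$, choose a family with $T>|y|$. For large $n$ there is $\theta_n\to y/T$ with $\tau_n(\theta_n)=\tau_n(0)+yn^{-2/5}$. Rejecting when the interval excludes this value is a test with asymptotic level $\alpha$ at $\theta_n$. Apply the power bound at $\theta=0$ and let $\lambda$ decrease to $(|y|/\Lambda)^{5/4}$. This gives
$$
\liminf_nP_{n,0}\big\{\tau_n(0)+yn^{-2/5}\in\text{interval}\big\}\ge\Phi\big(z_{1-\alpha}-(|y|/\Lambda)^{5/4}\big).
$$
The distribution $P_{n,0}$ does not depend on the family. Integrating over $y$ and using Fatou's lemma gives $\mathcal R(\mathbf F)\ge2\Lambda E(z_{1-\alpha}-Z)_+^{4/5}$.

*Mean squared error.* For one $N(\mu,1)$ observation with $|\mu|\le\lambda$, the minimax squared-error risk is at least $\frac45\lambda^2/(1+\lambda^2)$ (Donoho, Liu and MacGibbon, 1990). Hence $\mathcal R(\mathbf F)^2\ge\frac45T^2/(1+\lambda^2)$. Take $\lambda=2$ and let $e\downarrow0$. ∎

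**Proof of Theorem 3(b).** Assume (A.1) with $r>5/3$. Finiteness of $\Lambda$ follows from Lemma 6.

*Step 1: attainable pairs of bias and standard error.* Suppose $b_*,s_*>0$ satisfy
$$
(5b_*)^{1/5}(5s_*/4)^{4/5}>\Lambda(\mathbf F). \tag{A.13}
$$
We claim that for every large dyadic $m$ there is a pair $\mathbf K$ with $\bar K_\pm=w_m$, $b(\mathbf K)<b_*$ and $s(\mathbf K,\mathbf F)<s_*$.

Put $A_\pm=\pi_\pm b_*/M$ and $s_\pm=(\pi_\pm f_\pm)^{1/2}s_*$. By (A.6) and (A.13), $(5A_\pm)^{1/5}(5s_\pm/4)^{4/5}>\kappa_p(F_\pm)$. The weighted arithmetic–geometric mean inequality and Lemma 6 then give, for large $m$, kernels with $\bar K_\pm=w_m$ and
$$
\{5A(K_\pm)\}^{1/5}\{5\|K_\pm\|_{F_\pm}/4\}^{4/5}\le A(K_\pm)+\|K_\pm\|_{F_\pm}<(5A_\pm)^{1/5}(5s_\pm/4)^{4/5}.
$$
The left side is invariant under the rescaling (A.8). We can therefore rescale so that $A(K_\pm)<A_\pm$ and $\|K_\pm\|_{F_\pm}<s_\pm$. This proves the claim.

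*Step 2: the menus.* For each dyadic $m\ge4$ and each integer $d$, consider the pairs with $\bar K_\pm=w_m$, degree at most $d$ in $t$, and support in $u\le d$. Choose a countable subset that is dense in the supremum norm. The functionals $b$ and $s(\cdot,\mathbf F)$ are continuous in that norm on each such set. Arrange all the chosen pairs in one list. The claim of Step 1 then holds with $\mathbf K$ in the list.

Let $m_J\ge J$ be dyadic and at least as large as the values of $m$ for the first $J$ listed pairs. To both kernels of each of these pairs, add $\sum_{m\le l<m_J}K^{[l]}$. The resulting pairs form $\mathcal K_J$, and they have $\bar K_\pm=w_{m_J}$. By (A.9), the addition increases $b$ and $s(\cdot,\mathbf F_P)$ by at most $Cm^{-\delta}$, for every $P\in\mathcal P$. By Lemma 2(ii), we can choose $k_J$ larger than all the degrees and such that $s_{k_J}\le s+1/J$ on $\mathcal K_J$, uniformly over $\mathcal P$.

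Define
$$
\Psi_J(P)=\min_{\mathbf K\in\mathcal K_J}\Psi\big(b(\mathbf K),s_{k_J}(\mathbf K,\mathbf F_P)\big).
$$
Let $(b_*,s_*)$ satisfy (A.13). Apply Step 1 to slightly smaller numbers, with $m$ large. This gives a listed pair with $b(\mathbf K)+Cm^{-\delta}<b_*$ and $s(\mathbf K,\mathbf F)+Cm^{-\delta}<s_*$. By Lemma 2(iv), for small $\eta$ and large $J$, its version in $\mathcal K_J$ has $b<b_*$ and $s_{k_J}<s_*$ throughout $\mathcal P(\mathbf F,\eta)$.

Each $\Psi$ in Table 2 is continuous, homogeneous of degree one, and nondecreasing in both arguments. For $\chi$, monotonicity in $s$ uses $\alpha<1/2$. Equality in (A.13) holds at $(b_*,s_*)=\Lambda\cdot(\frac15\lambda^{4/5},\frac45\lambda^{-1/5})$ for every $\lambda>0$. Hence
$$
\lim_{\eta\downarrow0}\limsup_{J\to\infty}\sup_{P\in\mathcal P(\mathbf F,\eta)}\Psi_J(P)\le\Lambda\inf_{\lambda>0}\Psi\big(\tfrac15\lambda^{4/5},\tfrac45\lambda^{-1/5}\big)=\overline c\,\Lambda. \tag{A.14}
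$$
The infimum is attained at $\lambda=(z_{1-\alpha}+z_\beta)/2$ in the first row of Table 2, and at $\lambda=2$ in the third.

*Step 3: selection.* Let $\bar s$ be the value of $s_{k_J}(\cdot,\mathbf F_P)$ at the selected pair. For fixed $J$, the menu is finite and these standard errors are bounded over $\mathcal P$. Lemma 7(iv) therefore shows that
$$
E|\hat s-\bar s|,\qquad E|\Psi(\hat b,\hat s)-\Psi(\hat b,\bar s)|,\qquad E|\Psi(\hat b,\bar s)^2-\Psi_J(P)^2| \tag{A.15}
$$
tend to zero uniformly over $\mathcal P$.

Let $J_n\to\infty$ so slowly that these three quantities, and all the $o(1)$ terms of Lemma 7 for pairs in $\mathcal K_{J_n}$, are at most $1/J_n$. Write $\epsilon=\epsilon_{J_n}$. Both $1/J_n$ and $m_{J_n}^{-\delta}$ are $o(\epsilon)$.

The selection depends only on the pilot sample. Conditionally on that sample, Lemma 7 gives $n^{2/5}(\hat\tau-\tau)=b_n+Z_n+R_n$, with
$$
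|b_n|\le\hat b+o(\epsilon),\qquad EZ_n=0,\qquad EZ_n^2=\bar s^2+o(1),\qquad(ER_n^2)^{1/2}=o(\epsilon). \tag{A.16}
$$
The conditional law of $Z_n$ is within Lévy distance $o(\epsilon)$ of $N(0,\bar s^2)$. All these bounds are uniform over $\mathcal P$.

*Step 4: coverage.* By (A.15) and (A.16), the one-sided interval fails with probability at most
$$
P(Z_n>z_{1-\alpha}\bar s+\epsilon/2)+o(1)\le\alpha+o(1).
$$
The two-sided interval fails with probability at most
$$
P\{|b_n+\bar sZ|>\chi(\hat b,\bar s)+\epsilon/2\}+o(1)\le\alpha+o(1),
$$
where $Z$ is independent of the pilot sample. The last inequality holds because $|b+\bar sZ|$ is stochastically increasing in $|b|$. Both intervals are thus honest.

*Step 5: risk.* By (A.15), the normalized expected length of the two-sided interval is at most $\Psi_{J_n}(P)+o(1)$. By (A.15), (A.16) and Minkowski's inequality, the same is true of the normalized root mean squared error, with its own criterion $\Psi$. These two cases now follow from (A.14).

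For the one-sided interval, fix $e>0$. By (A.14) and (A.15), for small $\eta$,
$$
2\hat b+(z_{1-\alpha}+z_\beta)\bar s\le\overline c\,\Lambda+e
$$
with probability tending to one, uniformly over $\mathcal P(\mathbf F,\eta)$. On this event, $\bar s$ is at most a constant $s_{\max}$, and
$$
n^{2/5}(\tau-\hat c)\le2\hat b+z_{1-\alpha}\bar s-Z_n+o_P(1)\le\overline c\,\Lambda+e-(Z_n+z_\beta\bar s)+o_P(1).
$$
The conditional probability that $-(Z_n+z_\beta\bar s)\le2e$ is at least $\Phi(z_\beta+e/s_{\max})-o(1)$, and $\Phi(z_\beta+e/s_{\max})>\beta$. The $\beta$ quantile of $n^{2/5}(\tau-\hat c)$ is therefore eventually at most $\overline c\,\Lambda+4e$. Let $e\downarrow0$. ∎

**Proof of Corollary 1.** Let $h=n^{-1/5}$, and take $g_\pm\in C_c^\infty[0,\infty)$ with $\|g_\pm''\|_\infty\le M$. For $\theta\in\{-1,1\}$, the location models $Q_\pm(t)\pm\theta h^2g_\pm(x/h)$ eventually lie in $\mathcal P(\mathbf F,\eta)$.

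Put $T=g_+(0)+g_-(0)$. Let $g_i=\pm g_\pm(x_i/h)$ and $\sigma_i=\sigma_\pm$, according to the side of observation $i$. The average of the two mean squared errors of a linear smoother is at least
$$
h^4\Big(T-\sum_i\omega_ig_i\Big)^2+\sum_i\omega_i^2\sigma_i^2\ \ge\ \frac{h^4T^2}{1+h^4\sum_ig_i^2/\sigma_i^2}.
$$
The denominator converges to $1+\lambda^2$, where $\lambda^2=\sum_\pm f_\pm\|g_\pm\|_2^2/\sigma_\pm^2$. By the definition of $\kappa_0$ and the scaling in Lemma 4, we may take $\lambda=2$ and $T$ arbitrarily close to $2^{4/5}\Lambda_\sigma$. This gives the lower bound $\overline c\,\Lambda_\sigma$. The remaining statements follow from Theorems 2 and 3(b). ∎
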